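\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\title{Who Settles When the Core Is Empty?\\
A Decomposition Theorem for\\ Coalition Proposal Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Coalition Proposal algorithm of Hamed and Shamma, the players of a
transferable utility game form coalitions and adjust their aspirations on a
grid of width $\delta$. When the core is empty, the algorithm never converges.
We ask which individual players converge. For every game with values on the
grid, we show that the set of players who settle is almost surely a fixed set,
whatever the initial state. Moreover, two runs driven by the same proposals
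eventually agree on all the other players. We then identify this set. Every game
has a largest set of players that can be partitioned and paid so that no
coalition meeting it blocks, even if all outsiders accept their stand-alone
values. For an integer-valued game and a sufficiently fine grid containing such
a payoff vector, exactly these players settle. The others then come within
$\delta$ of their stand-alone values, all at once, infinitely often, although an
optimal partition also forms infinitely often. When only pairs create value, the
largest set is computable in polynomial time. Finally, if dissolution notices
are lost independently with a small probability $p$, we show that the algorithm
stops on any fixed game with an empty core after $\Theta(1/p)$ expected
iterations, and we determine which sets of players can be left stranded as
$p\to0$.
\end{abstract}

\section{INTRODUCTION}

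Agents who bargain over teams and payoffs need not all finish together. Some may
reach agreements that are never challenged, while others keep changing partners.
Coalitional game theory usually treats stability as a property of the whole
population: the core is either empty or not. An operator of a multi-agent system
with an empty core would also want to know which agreements will last, and
whether this is decided by the game or by the luck of the negotiation.

Several distributed dynamics reach the core of a transferable utility (TU) game
when it is nonempty. The authors in \cite{AS} use best replies with
experimentation. The aspiration dynamics in \cite{Nax}, for superadditive games,
are absorbed into a nonempty core and cycle otherwise. Hamed and Shamma
\cite{HS} introduce the Coalition Proposal algorithm for general TU games, and
adapt it to $B$-matchings in \cite{HS2}. They prove that it converges if a core
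solution lies on its payoff grid, and that it never converges if the core is
empty. About half of the task allocation instances simulated in \cite{HS} have
an empty core. For these, the authors observe that the dynamics may cycle near
the optimal welfare, but they do not describe the cycling.

Long-run behavior without a core has mostly been studied through absorbing sets.
For TU games, the authors in \cite{KL} use iterated dominance to define a
nonempty extension of the core. The closest results to ours concern ordinal
preferences. The authors in \cite{ILM} characterize the absorbing sets of
roommate problems with strict preferences and show that they share a common
structure. The authors in \cite{BIM} study the largest families of roommate
pairs that are never broken once formed. With larger coalitions, the ordinal
picture depends on history: the examples in \cite{BIN} have both stable and
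cycling absorbing sets.

We show that, under the Coalition Proposal algorithm, the question of who
settles has a deterministic answer for coalitions of any size and for every
admissible step size (Theorem~\ref{t:sync}). The proof starts from the idea in
\cite{HS} of steering a run toward a core allocation in the $1$-norm. With no
core allocation to aim at, we steer two runs toward each other. We then describe
the settled players in terms of the characteristic function alone
(Theorem~\ref{t:who}). The description holds on suitable fine grids for general
games, and on every admissible grid when only pairs create value. We also show
that, on fine grids, the aspirations of the unsettled players repeatedly
collapse. Lastly, we use the decomposition to analyze rare losses of dissolution
notices (Theorem~\ref{t:drop}), a failure that \cite{HS} explores by simulation.

Our description uses what we call partial core solutions. These have
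combinatorial relatives in the persistency theorem for vertex packing \cite{NT},
crown reductions \cite{CFJ}, the independence decomposition of a graph
\cite{Lar}, and autarkies in satisfiability \cite{Kul}. The exchange arguments
of Section II follow that tradition. In particular, our procedure for computing
the decomposition is modeled on the fact that an autarky touches no minimally
unsatisfiable subformula.

Section II develops partial core solutions, and Section III recalls the
algorithm. Section IV states and proves the decomposition. Section V works
through an example and treats communication drops. Section VI concludes.

\section{PARTIAL CORE SOLUTIONS}

A TU game consists of players $N=\{1,\dots,n\}$ and a function
$v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. We subtract stand-alone values from
all payoffs and coalition values, so that $v(\{i\})=0$ throughout. This does not
affect the dynamics. We write $x(S)=\sum_{i\in S}x_i$.

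\begin{definition}
A coalition $S$ is \textbf{productive} if $v(S)>0$. A \textbf{pair game} is a
game whose productive coalitions all have two members. For $W\subseteq N$, let
$K(W)$ be the maximum of $\sum_{B\in\eta}v(B)$ over partitions $\eta$ of $W$,
and call the maximizers \textbf{optimal}. A player $i\in W$ is
\textbf{dispensable} in $W$ if $K(W\setminus\{i\})=K(W)$.
\end{definition}

\begin{definition}
A \textbf{partial core solution} $(T,x,\rho)$ consists of a set $T\subseteq N$,
a vector $x\in\mathbb{R}^N_{\ge0}$ that vanishes outside $T$, and a partition
$\rho$ of $T$, such that
\begin{align*}
x(B)&=v(B) &&\text{for all } B\in\rho,\\
x(S)&\ge v(S) &&\text{for all } S\subseteq N \text{ with } S\cap T\neq\emptyset.
\end{align*}
A set $T$ is \textbf{self-contained} if it carries such a solution.
\end{definition}

The empty set is self-contained. The partial core solutions with $T=N$ are the
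core solutions of \cite{HS}.

\begin{proposition}\label{p:union}
The union of two self-contained sets is self-contained. Hence every game has a
largest self-contained set, denoted by $T^*(v)$.
\end{proposition}

\begin{proof}
Let $(T,x,\rho)$ and $(T',y,\sigma)$ be partial core solutions, and put
$I=T\cap T'$. Let $\rho_0$ and $\sigma_0$ consist of the blocks of $\rho$ and
$\sigma$ that meet $I$. Then
\begin{align*}
y(I)&=\sum_{B\in\rho_0}y(B)\ge\sum_{B\in\rho_0}v(B)
=\sum_{B\in\rho_0}x(B)\ge x(I),\\
x(I)&=\sum_{B\in\sigma_0}x(B)\ge\sum_{B\in\sigma_0}v(B)
=\sum_{B\in\sigma_0}y(B)\ge y(I).
\end{align*}
Equality holds throughout, so $y$ vanishes on
$Z=(\bigcup\sigma_0)\setminus T$.

Let $z$ equal $x$ on $T$ and $y$ elsewhere. Partition $T\cup T'$ into the blocks
of $\rho$, the blocks of $\sigma\setminus\sigma_0$, and the singletons of $Z$.
Each block $B$ has $z(B)=v(B)$. If $S$ meets $T$, then $z(S)\ge x(S)\ge v(S)$.
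If $S$ meets $T'$ but not $T$, then $z(S)=y(S)\ge v(S)$.
\end{proof}

\begin{proposition}\label{p:persist}
Let $(T,x,\rho)$ be a partial core solution, let $T\subseteq W\subseteq N$, and
let $\eta$ be an optimal partition of $W$. If $B\in\eta$ meets $T$, then
$x(B)=v(B)$ and every player of $B\setminus T$ is dispensable in $W$. Moreover,
$x_i=0$ for every player $i$ that is dispensable in $W$.
\end{proposition}

\begin{proof}
Let $\eta_0$ consist of the blocks of $\eta$ that meet $T$. Then
\[
\sum_{B\in\eta_0}v(B)\le\sum_{B\in\eta_0}x(B)=x(T)=\sum_{B\in\rho}v(B).
\]
Replace $\eta_0$ by $\rho$ and the singletons of $(\bigcup\eta_0)\setminus T$.
This does not lower the value of the partition. So the inequality is an equality
term by term, and the new partition is optimal. This proves the claims about
$B$. If $i\in T$ is dispensable, apply them to an optimal partition with block
$\{i\}$ to get $x_i=0$.
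\end{proof}

\begin{proposition}\label{p:compute}
Let an integer-valued game be given by its $m$ productive coalitions and their
values. Then $T^*(v)$ can be found by computing at most $n(n+1)$ optimal
partitions of subsets of $N$ and solving at most $n(m+1)$ linear feasibility
problems. For pair games, this takes polynomial time.
\end{proposition}

\begin{proof}
We maintain a set $W\supseteq T^*$, starting with $W=N$ and stopping if $W$
becomes empty. Compute an optimal partition $\eta$ of $W$ and the players
dispensable in $W$. Let $P_W$ be the set of $y\in\mathbb{R}^N_{\ge0}$ that
vanish outside $W$ and on the dispensable players, and satisfy $y(B)\le v(B)$
for all $B\in\eta$. Optimal partitions have no block of negative value, so
$0\in P_W$.

Call a family of productive coalitions meeting $W$ an \emph{obstruction} if no
$y\in P_W$ has $y(S)\ge v(S)$ for all its members $S$. If there is no
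obstruction, some $(W,y,\eta)$ is a partial core solution, and $W=T^*$.
Otherwise, deleting coalitions one at a time yields an inclusion-minimal
obstruction $\mathcal{S}\neq\emptyset$.

We claim that no member of $\mathcal{S}$ meets $T^*$. Suppose one does. By
minimality, some $y\in P_W$ satisfies all members of $\mathcal{S}$ that avoid
$T^*$. Take a partial core solution $(T^*,x,\rho)$, and let $z$ equal $x$ on
$T^*$ and $y$ elsewhere. By Proposition~\ref{p:persist}, $z$ vanishes on the
dispensable players, and each $B\in\eta$ meeting $T^*$ has
\[
z(B)=x(B)+y(B\setminus T^*)=v(B).
\]
On the other blocks, $z=y$. Thus $z\in P_W$. But $z$ satisfies every member of
$\mathcal{S}$, a contradiction.

We may therefore delete from $W$ all players that appear in $\mathcal{S}$ and
repeat. There are at most $n$ rounds. In a pair game, optimal partitions are
maximum weight matchings, which can be computed in polynomial time \cite{Edm}.
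\end{proof}

\section{COALITION PROPOSAL ALGORITHM}

We restate Algorithm 1 of \cite{HS} with step size $\delta>0$.

\begin{definition}
A \textbf{state} $(a,\cC)$ consists of aspirations
$a\in(\delta\mathbb{Z}_{\ge0})^N$ and a family $\cC$ of disjoint productive
coalitions with $a(B)\le v(B)$ for all $B\in\cC$. The members of $\cC$ are
\textbf{formed}, and a player in none of them is \textbf{free}. A coalition $S$
\textbf{blocks} if $a(S)<v(S)$, and is \textbf{tight} if $a(S)=v(S)$.
\end{definition}

Each iteration proceeds as follows.
\begin{enumerate}
\item A random proposal $(i,S)$ with $i\in S\subseteq N$ is drawn.
\item If $S$ blocks, the proposal succeeds. Then $a_i$ rises by $\delta$, all
formed coalitions meeting $S$ are dissolved, and $S$ is formed. Members of the
dissolved coalitions who are not in $S$ are \emph{freed}.
\item Otherwise the proposal fails. If $i$ is free and $a_i>0$, then $i$
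\emph{concedes}, lowering $a_i$ by $\delta$.
\end{enumerate}

In \cite{HS}, a free player at aspiration zero may also be labeled as a
singleton coalition. This label has no effect on the dynamics, and we omit it.

\begin{assumption}\label{a:grid}
All values of $v$ lie in $\delta\mathbb{Z}$. Proposals are independent and
identically distributed, and every $(i,S)$ with $i\in S$ has positive
probability.
\end{assumption}

This is assumed from now on. It covers the uniform proposals of Algorithm 1 in
\cite{HS}. It does not cover the restricted proposals and passive tasks used in
the simulations there. The proposal $(i,\{i\})$ always fails, so a free player
can always be made to concede down to zero.

No aspiration ever exceeds the larger of its initial value and $\max_S v(S)$.
Each run is therefore a finite Markov chain. With probability one, it enters a
recurrent class and then takes every transition of that class infinitely often.

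\section{ANALYSIS OF THE LONG-RUN BEHAVIOR}

This section determines which players converge and what happens to the rest.

\subsection{Settled and Restless Players}

\begin{definition}
A player \textbf{settles} in a run if its aspiration and its coalition (or its
being free) are eventually constant. It is \textbf{restless} if its aspiration
changes infinitely often.
\end{definition}

\begin{thm}\label{t:sync}
Under Assumption~\ref{a:grid}, $N$ splits into two sets $F_\delta(v)$ and
$U_\delta(v)$, depending only on $v$ and $\delta$, such that the following hold
with probability one from any initial states.
\begin{enumerate}
\item[(i)] The players of $F_\delta(v)$ settle, and those of $U_\delta(v)$ are
restless.
\item[(ii)] Two runs driven by the same proposals eventually give each player of
$U_\delta(v)$ the same aspiration and coalition, and have the same total
aspiration.
\item[(iii)] Infinitely often, the formed coalitions are tight and have total
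value $K(N)$, and all free players have aspiration zero.
\end{enumerate}
\end{thm}

The individual payoffs of the settled players can be random. However, by (ii),
the long-run average of the total aspiration is the same in every recurrent
class.

\begin{assumption}\label{a:fine}
The game is integer-valued, $\delta\le1/(4n\cdot n!)$, and $T^*(v)$ carries a
partial core solution with payoffs in $\delta\mathbb{Z}$.
\end{assumption}

The last condition is the counterpart of the grid assumption in \cite{HS}. For
an integer-valued game and a fixed partition, the payoffs of partial core
solutions form a rational polytope. So there is a positive integer $q$ such that
Assumption~\ref{a:fine} holds for $\delta=1/(kq)$ for all integers $k\ge1$.

\begin{thm}\label{t:who}
Let Assumption~\ref{a:grid} hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{a:fine}, $F_\delta(v)=T^*(v)$.
\item[(ii)] In a pair game, $F_\delta(v)$ is the largest set that carries a
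partial core solution with payoffs in $\delta\mathbb{Z}$. It equals $T^*(v)$ if
the game is integer-valued and $1/\delta$ is an even integer.
\item[(iii)] Suppose that every productive coalition has value at least
$4n^2\delta$. Then, with probability one, there are infinitely many iterations
at which $a_i\le\delta$ for all $i\in U_\delta(v)$ simultaneously.
\end{enumerate}
\end{thm}

The remaining subsections prove these two theorems.

\subsection{Recurrent Classes}

For a recurrent class $R$, let $U_R$ be the union of the coalitions that block
at some state of $R$, and let $F_R=N\setminus U_R$.

\begin{proposition}\label{p:class}
Each player of $F_R$ has constant aspiration on $R$. It is either always free
with aspiration zero, or always in the same tight coalition, which lies inside
$F_R$. Each player of $U_R$ has nonconstant aspiration on $R$ and is freed by
some transition of $R$.
\end{proposition}

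\begin{proof}
A player $i\in F_R$ never raises its aspiration, so by recurrence it never
lowers it. It never joins a coalition, so by recurrence it never leaves one. If
it is free, then $a_i=0$, since otherwise it could concede. If it belongs to a
formed coalition $B$, then no blocking coalition meets $B$, since forming that
coalition would free $i$. Thus $B\subseteq F_R$, and $B$ is tight.

A player of $U_R$ can make a successful proposal at some state of $R$. To return
to that state, it must be freed and concede.
\end{proof}

In particular, every formed coalition in $R$ lies inside $F_R$ or inside $U_R$.

\begin{proposition}\label{p:opt}
Every recurrent class contains a state as described in
Theorem~\ref{t:sync}(iii).
\end{proposition}

\begin{proof}
Fix an optimal partition $\eta$ of $N$. Choose a state of the class in which as
many blocks of $\eta$ as possible are formed. Let the free players concede to
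zero, and propose each formed coalition again until it is tight. This does not
change $\cC$.

Now no block of $\eta$ blocks. The formed ones are tight, and an unformed one
that blocked could be formed without dissolving the others. Therefore
\[
K(N)\le a(N)=\sum_{B\in\cC}v(B)\le K(N).\qedhere
\]
\end{proof}

\subsection{Steering Two Runs Together}

Consider the Markov chain on pairs of states $((a,\cC),(b,\cD))$ in which both
copies receive the same proposals. Fix a recurrent class $Q$ of this chain. Let
$Q_0$ be the set of pairs in $Q$ that minimize $\|a-b\|_1$.

\begin{proposition}\label{p:closest}
At every pair in $Q_0$, the same coalitions block in the two copies, and
$a(N)=b(N)$. Moreover, $a(B)=b(B)$ for all $B\in\cC\cup\cD$, and $a_i=b_i$ for
every $i$ that is free in either copy.
\end{proposition}

\begin{proof}
Each of the following observations also holds with the copies interchanged.

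First, if $i$ is free in the first copy, then $a_i\le b_i$. Suppose $a_i>b_i$.
If $i$ is not free in the second copy, the proposal $(i,\{i\})$ reduces the
distance. If $i$ is free in both, repeating that proposal brings both
aspirations to zero, which also reduces the distance.

Second, a coalition that blocks in the first copy blocks in the second. If
$a(S)<v(S)\le b(S)$, pick $i\in S$ with $a_i<b_i$. By the first observation, $i$
is not free in the second copy. The proposal $(i,S)$ then raises $a_i$ and
leaves $b$ unchanged, reducing the distance.

Third, if $S$ blocks, then $a(S)=b(S)$. Propose $S$ repeatedly. Each success
occurs in both copies and preserves $a-b$, so the pair stays in $Q_0$. By the
second observation, $S$ stops blocking in both copies at the same iteration. At
that point both totals equal $v(S)$.

Now let $B\in\cC$. Either $B$ blocks and $a(B)=b(B)$, or it blocks in neither
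copy and $a(B)=v(B)\le b(B)$. Sum these inequalities, together with
$a_i\le b_i$ for the players free in the first copy. This gives $a(N)\le b(N)$.
By symmetry the totals are equal, so every inequality in the sum is an equality.
\end{proof}

\begin{proposition}\label{p:lock}
We have $Q_0=Q$. The vector $a-b$ and the symmetric difference
$\cC\triangle\cD$ are constant on $Q$, and no blocking coalition meets a member
of $\cC\triangle\cD$.
\end{proposition}

\begin{proof}
Let $Q_1$ be the set of pairs in $Q_0$ that minimize $|\cC\triangle\cD|$. We
claim that, at such a pair, a player $i$ who is free with positive aspiration in
one copy is free in the other.

Suppose instead that $i$ is free in the first copy, $a_i>0$, and $i\in B\in\cD$.
By Proposition~\ref{p:closest}, $a(B)=b(B)\le v(B)$. If $B$ blocks, propose
$(i,B)$ once. It succeeds in both copies. If $B$ is tight, propose $(i,B)$
twice. In the first copy $i$ concedes and then succeeds, while the second copy
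does not change. In either case, $a-b$ and $\cD$ end as they began. The family
$\cC$ gains $B$ and loses only other coalitions that meet $B$, none of which is
in $\cD$. So $|\cC\triangle\cD|$ has decreased, a contradiction.

By the claim and Proposition~\ref{p:closest}, every proposal made at a pair in
$Q_1$ changes $a$ and $b$ identically. A failure preserves $\cC\triangle\cD$. A
success of $S$ removes from $\cC\triangle\cD$ the members that meet $S$ and adds
none. By minimality, it removes none either. Hence $Q_1$ is closed under all
proposals, so $Q_1=Q$, and the assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sync}]
The two projections of $Q$ are closed and strongly connected, so they are
recurrent classes $R$ and $R'$ of the algorithm. By
Propositions~\ref{p:closest} and~\ref{p:lock}, $U_R=U_{R'}$. Any two recurrent
classes arise in this way, as we see by starting the joint chain in their
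product. So $U_R$ is the same set for every $R$, and we call it $U_\delta(v)$.
Recurrent classes depend only on which proposals are possible, so this set
depends only on $v$ and $\delta$. Parts (i) and (iii) now follow from
Propositions~\ref{p:class} and~\ref{p:opt}.

For (ii), the joint chain almost surely enters some class $Q$, on which
$a(N)=b(N)$. Each $i\in U_\delta(v)$ is free in the first copy at some pair of
$Q$. There $a_i=b_i$, so this equality holds on all of $Q$. Player $i$ also
belongs to a blocking coalition at some pair of $Q$, so it lies in no member of
$\cC\triangle\cD$.
\end{proof}

\subsection{Steering the Restless Players Down}

Each restless player reaches aspiration zero at some time. This does not yet
make the settled set self-contained, because a coalition may need several
restless players to have low aspirations together. Moreover, freeing one player
always raises the aspiration of another. The next proposition controls this
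cost.

\begin{proposition}\label{p:collapse}
Suppose that every productive coalition has value at least $4n^2\delta$. Then
every recurrent class $R$ contains a state with $a_i\le\delta$ for all
$i\in U_R$.
\end{proposition}

\begin{proof}
Write $U=U_R$. We may assume $U\ne\emptyset$, so $n\ge2$. Put
\[
\theta=(2n+2)\delta,\qquad \Phi(a)=\sum_{i\in U}\min(a_i,\theta).
\]
Choose $s=(a,\cC)\in R$ to minimize $\Phi$ and, subject to this, to maximize
$a(U)$. Let $H=\{i\in U:a_i\ge\theta\}$ and $L=U\setminus H$. At $s$, all free
players have aspiration zero. Also, no coalition meeting $H$ blocks at $s$,
since a success by a member of $H$ would increase $a(U)$ and preserve $\Phi$.

Call a state with aspirations $c$ \emph{low} if $c(L)\le a(L)+2n\delta$. Then
$c(L)\le(2n^2+3n)\delta<4n^2\delta$. So every productive subset of $L$ blocks at
a low state.

\textbf{First step.} \emph{At a low state of $R$, no formed coalition containing
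a player $h\in H$ meets a productive set $P\subseteq L$.} Otherwise, form $P$,
which frees $h$, and let $h$ concede to zero. The resulting value of $\Phi$ is
at most
\[
a(L)+(2n+1)\delta+(|H|-1)\theta<\Phi(a).
\]

\textbf{Second step.} \emph{Suppose that a path from $s$ forms only coalitions
inside $L$ and ends with aspirations $b$. Then $R$ contains a low state with
aspirations $c\le b$.}

For each $j\in L$ that is freed on the path, mark the last proposal that frees
$j$. Also mark the last earlier successful proposal whose coalition contains
$j$, if there is one. At most $2n$ proposals are marked. Starting again from
$s$, make only the marked proposals, in order, and after each one let all free
players concede to zero. All states of this replay are low, so all marked
proposals succeed. Let $c$ be the final aspirations.

By the first step applied to $s$, neither the path nor the replay dissolves a
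coalition that meets $H$. Together with Proposition~\ref{p:class}, this gives
$c=a=b$ outside $L$.

If $j\in L$ is never freed on the path, it never concedes there, since a player
free at $s$ starts at zero. It has no more successes in the replay than on the
path, so $c_j\le b_j$.

Otherwise, let $B_j$ be the coalition of $j$ just before $j$ is last freed.
Either $B_j$ was formed by the other proposal marked for $j$, or there is no
such proposal and $B_j\in\cC$. No successful proposal in between meets $B_j$. So
the last proposal that frees $j$ on the path also frees it in the replay, where
$j$ then drops to zero. If $j$ has $k$ later successes on the path, then
$c_j\le k\delta$. Also $b_j\ge k\delta$, because $j$ is not freed again. Thus
$c\le b$.

\textbf{Third step.} \emph{$H$ is empty.} Otherwise, since $H\subseteq U$, some
path from $s$ reaches a state at which a coalition $S$ meeting $H$ blocks. Stop
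at the first such state, and call its aspirations $b$. All coalitions formed on
the way lie inside $L$.

Since $b(S)<v(S)\le a(S)$, some $i\in S$ has $b_i<a_i$. Then $a_i>0$, so $i$
belongs to some $B\in\cC$, and $B$ is dissolved on the path. Hence $B$ meets a
productive subset of $L$. Proposition~\ref{p:class} and the first step give
$B\subseteq L$.

By the second step, $S$ blocks at a low state of $R$. Let a player of $S\cap H$
propose $S$ there. The new state is still low, and the formed coalition $S$
meets both $H$ and the productive set $B\subseteq L$. This contradicts the first
step.

\textbf{Fourth step.} Now $L=U$ and $\Phi(a)=a(U)$. Suppose that
$a_i\ge2\delta$ for some $i\in U$. Some transition of $R$ frees $i$. So there
are intersecting productive sets $S,S'\subseteq U$ with $i\in S\setminus S'$.
From $s$, let $i$ propose $S$, let a member of $S'$ propose $S'$, and let $i$
concede to zero. Both proposals succeed, since they are made at low states. The
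total aspiration on $U$ changes by $\delta-a_i<0$. So $\Phi$ decreases, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:who}]
Part (iii) follows from Proposition~\ref{p:collapse}. Write $F=F_\delta(v)$.

Let $(T,x,\rho)$ be a partial core solution with payoffs in $\delta\mathbb{Z}$.
Start the algorithm with aspirations $x$ and with the productive blocks of
$\rho$ formed. The free players of $T$ are at zero. By induction, no coalition
meeting $T$ ever blocks and no player of $T$ ever concedes. So $T$ settles in
this run, and Theorem~\ref{t:sync} gives
\begin{equation}\label{e:in}
T\subseteq F.
\end{equation}

For the reverse inclusion, fix a recurrent class $R$. Let $\bar x$ be the
constant aspirations on $F$, extended by zero. Let $\bar\rho$ be the partition
of $F$ into its formed coalitions and singletons. Then $\bar x(B)=v(B)$ for all
$B\in\bar\rho$, and no coalition meeting $F$ blocks in $R$.

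(i) By \eqref{e:in}, it suffices to show that $F$ is self-contained. This is
immediate if $F=N$. Otherwise, minimize $\varepsilon$ over
$x\in\mathbb{R}^F_{\ge0}$ and $\varepsilon\ge0$, subject to
\begin{align*}
x(B)&=v(B) &&\text{for all }B\in\bar\rho,\\
x(S\cap F)+\varepsilon&\ge v(S) &&\text{for all } S\text{ meeting }F.
\end{align*}
Proposition~\ref{p:collapse} applies, since $4n^2\delta\le1$. The state it
provides shows that $\bar x$ is feasible with $\varepsilon=n\delta<1/n!$. The
program has at most $n$ variables, coefficients in $\{0,1\}$, and integer
right-hand sides, and its minimum is attained at a vertex. By Cramer's rule, the
minimum is a fraction with denominator at most $n!$. It is therefore zero, and
$F$ is self-contained.

(ii) Let $\{i,j\}$ be productive, with $i\in F$ and $j\notin F$. Player $j$ has
aspiration zero at some state of $R$, so $\bar x_i\ge v(\{i,j\})$. Hence
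$(F,\bar x,\bar\rho)$ is a partial core solution on the grid. By \eqref{e:in},
$F$ is the largest set that carries one.

Now let the game be integer-valued. Fix the partition of a partial core solution
on $T^*(v)$, and take a vertex $x$ of the corresponding payoff polytope. The
usual argument shows that $x$ is half-integral. Indeed, let $d_i=1$ if the
fractional part of $x_i$ lies in $(0,\frac12)$, let $d_i=-1$ if it lies in
$(\frac12,1)$, and let $d_i=0$ otherwise. Each tight constraint that is not
implied by constraints $x_i=0$ sets one coordinate, or a sum of two, equal to an
integer. So $x\pm td$ is feasible for small $t>0$, which forces $d=0$. Thus $x$
lies on the grid when $1/\delta$ is even, and $F=T^*(v)$.
\end{proof}

Taking $T=N$ in \eqref{e:in} recovers the convergence theorem of \cite{HS}.

Neither grid condition in Assumption~\ref{a:fine} can simply be dropped. First,
take four players, with every pair worth $1$ and all other coalitions worth $0$.
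The only core allocation pays $\frac12$ to each player. So $T^*=N$, but
$F_\delta\ne N$ when $1/\delta$ is odd.

Second, let the three pairs in $\{1,2,3\}$ and the set $\{1,2,3,4\}$ be worth
$1$, with all other coalitions worth $0$. Every player is dispensable and lies
in a productive coalition, so $T^*=\emptyset$ by Proposition~\ref{p:persist}.
Take $\delta=1$, and start with $a=(1,0,0,0)$ and $\{1,2\}$ formed. The latest
successful proposer always holds a positive aspiration, so $\{1,2,3,4\}$ never
blocks. Hence player $4$ settles.

\section{AN ILLUSTRATIVE EXAMPLE}

\subsection{Setup}

Nine agents can work in pairs. Writing $ij$ for $\{i,j\}$, the nonzero values
are
\begin{gather*}
v(12)=v(13)=v(23)=6,\qquad v(34)=v(35)=w,\\
v(45)=4,\qquad v(67)=v(89)=3,\\
v(56)=v(57)=v(78)=2,
\end{gather*}
where $w\in\{2,3\}$. Let $1/\delta$ be an even integer.

For both values of $w$, an optimal partition consists of one pair from
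$\{1,2,3\}$, the remaining singleton, and the pairs $45$, $67$ and $89$. Thus
$K(N)=16$. An allocation that no coalition blocks gives at least $9$ to
$\{1,2,3\}$ and at least $10$ to the others. So both games have an empty core.

\subsection{The Decomposition}

Agents $1$, $2$ and $3$ are dispensable, so each pair among them is by itself an
obstruction in the sense of Proposition~\ref{p:compute}. These agents are
restless in both games.

If $w=2$, the payoffs $(x_4,\dots,x_9)=(2,2,1,2,2,1)$ give a partial core
solution. Hence exactly agents $4,\dots,9$ settle.

If $w=3$, the family $\{34,35\}$ is a minimal obstruction for
$W=\{4,\dots,9\}$, since agents $4$ and $5$ cannot each receive $3$ out of $4$.
Once they are removed, $\{56,57\}$ becomes a minimal obstruction. The remaining
set $\{8,9\}$ is self-contained, with $(x_8,x_9)=(2,1)$. Hence only agents $8$
and $9$ settle. Raising the values of two pairs that occur in no optimal
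partition has made four more agents restless. If also $\delta\le1/162$, the
total aspiration equals $16$ infinitely often and is at most $3+7\delta$
infinitely often.

\subsection{Communication Drops}

We next allow dissolution notices to be lost, first in an arbitrary game and
then in the example. Extend the state by a set $G$ of \textbf{stranded} players,
initially empty. Whenever a player with positive aspiration is freed, its notice
is lost independently with probability $p$, and it then enters $G$. A stranded
player believes that it is still in a coalition, so it does not concede. It
proposes and answers as usual, and it leaves $G$ exactly when it joins a new
coalition.

\begin{definition}
An \textbf{elimination sequence} is a sequence $g_1,\dots,g_k$ such that each
$g_j$ is restless in the subgame on $N\setminus\{g_1,\dots,g_{j-1}\}$, and the
subgame on $N\setminus\{g_1,\dots,g_k\}$ has no restless player. Here the
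restless players of a subgame are those given by Theorem~\ref{t:sync}. We call
$\{g_1,\dots,g_k\}$ an \textbf{elimination set}.
\end{definition}

\begin{thm}\label{t:drop}
Let Assumption~\ref{a:grid} hold, and fix $v$, $\delta$, the proposal
distribution, and the initial state. For every $p\in(0,1)$, the algorithm is
almost surely absorbed, at a time $\tau$. In the final state no coalition
blocks, and the players outside $G$ hold a core solution of their subgame. As
$p\to0$:
\begin{enumerate}
\item[(i)] If $U_\delta(v)\ne\emptyset$, then $\mathbb{E}\tau=\Theta(1/p)$.
\item[(ii)] The final set $G$ is an elimination set with probability $1-O(p)$.
Each elimination set occurs with probability bounded away from zero.
\end{enumerate}
\end{thm}

\begin{proof}
A \emph{class} will mean a recurrent class of the extended chain with $p=0$. In
that chain $G$ can only shrink. So $G$ is constant on a class $R$, and no
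coalition meeting $G$ blocks there. The restriction of $R$ to $N\setminus G$ is
thus a recurrent class for the subgame. If the subgame has no restless player,
$R$ is a single absorbing state of the stated form. Every absorbing state is of
this kind.

We use two observations. First, suppose that the chain with losses visits a
class $R$ with stranded set $G$. Then $(a,\cC,G)\in R$ at all later times,
because additional stranded players only turn some concessions into idle steps.
In particular, the players of $G$ remain stranded forever.

Second, let $g$ be restless in the subgame on $N\setminus G$, and let $M>0$ be
its largest aspiration in $R$. After raising its aspiration to $M$, player $g$
must be freed before it can concede. So some transition of $R$ frees $g$ at
aspiration $M$. If this notice is lost, $g$ remains stranded forever. Indeed, by
the first observation, a later blocking coalition containing $g$ would allow $g$
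to exceed $M$ within $R$.

The reachable state space is finite and does not depend on $p\in(0,1)$. From any
state, a path without losses leads to a class. If that class is not absorbing, a
path with one loss leads on to a class with a larger stranded set. Hence there
are constants $\ell,c>0$ with the following property. Given any history, the
next $\ell$ iterations produce absorption, or a class with a larger stranded set
than any class visited before, with probability at least $cp(1-p)^{n\ell}$. This
proves almost sure absorption and $\mathbb{E}\tau=O(1/p)$.

Each iteration has a loss with probability at most $np$. So the expected number
of iterations with a loss is at most $np\,\mathbb{E}\tau$. If
$U_\delta(v)\neq\emptyset$, absorption requires a loss. Then
$\mathbb{E}\tau\ge1/(np)$, which proves (i).

The probability that some iteration has two losses is at most
$n^2p^2\,\mathbb{E}\tau=O(p)$. From any state, the expected time until the chain
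enters a class or suffers a loss is bounded independently of $p$. The expected
time spent outside classes is therefore $O(1+np\,\mathbb{E}\tau)=O(1)$, and a
loss occurs during that time with probability $O(p)$. Outside these two
exceptional events, every loss occurs in a class, say with stranded set $G$, and
strikes a single player $g$ who is restless in the subgame on $N\setminus G$.
The next class has stranded set $G$ or $G\cup\{g\}$. So the final set is an
elimination set.

Finally, fix an elimination sequence. With probability $1-O(p)$, the chain
reaches a class before any loss. Suppose that it is in a class with stranded set
$\{g_1,\dots,g_{j-1}\}$. Enlarge $\ell$ if necessary, and consider a window of
$\ell$ iterations starting in this class. Some loss occurs in the window with
probability at most $n\ell p$. With probability at least $c'p$, for a constant
$c'>0$, the first loss is a single loss that strands $g_j$ as in the second
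observation. So the next loss is of this kind with probability at least
$c'/(n\ell)$. With probability $1-O(p)$, the chain then enters a class with
stranded set $\{g_1,\dots,g_j\}$ before another loss. Multiplying these bounds
over at most $n$ stages proves (ii).
\end{proof}

In the example with $w=3$, agent $7$ is restless, so some elimination sequence
begins with it. Hence, with probability bounded away from zero as $p\to0$, the
coalitions finally formed are worth at most $K(N\setminus\{7\})=14$. The final
aspirations nevertheless total at least $19$, since no coalition blocks. Under
communication drops, total aspiration can therefore exceed the optimal welfare
of $16$ while the realized welfare falls short of it.

\section{CONCLUSION}

Under the Coalition Proposal algorithm, the game and the step size determine
which players settle. For integer-valued games on suitable fine grids, these
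players form the largest self-contained set, and the others move forever between
optimal arrangements and a near-total collapse of their aspirations. Rare losses
of dissolution notices end this movement by stranding restless players one at a
time. We have not given useful bounds on the settling time of the lossless
algorithm. We also leave open an explicit description of $F_\delta(v)$ for games
with larger coalitions when Assumption~\ref{a:fine} fails.

\end{document}
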